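\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\LN}{\mathcal{L}_{InfoNCE}}
\newcommand{\LC}{\mathcal{L}_{CE}}

\title{How Much does Labeling Error Cost in Contrastive Learning?\\ Sharp Bounds from Graph Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation can change the label of a sample. \citet{chen2025} bounded the resulting gap between the downstream risk and the InfoNCE risk by square roots of variance terms, in which the labeling error enters only implicitly. This paper determines the sharp first-order dependence on that error. Let $V$ be the intra-class variance, $\gamma$ the probability of a false positive pair, $K$ the number of classes and $\lambda_{K+1}$ the $(K+1)$-th Laplacian eigenvalue of the augmentation graph. For every encoder and $M$ negative samples, the normalized gap lies between $-V-2\gamma$ and $\min\{V,(1-\lambda_{K+1})V+4\gamma\}$, up to explicit terms of order $1/M$. The constants $2$ and $4$ are optimal, and the whole upper bound is attained up to $V^2/4$. No class is required to be connected. The main tool is a Poincar\'e inequality that tolerates labeling error with no loss in $K$. We also derive bounds free of variance terms. They show that, with enough connectivity and negative samples, the worst-case classification error of an InfoNCE minimizer has order $K\gamma$, whereas uniformly spread labeling error can be harmless even when $\gamma$ is close to one.
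\end{abstract}

\section{Introduction}
Contrastive learning trains an encoder to match two augmented views of one sample against views of other samples \citep{oord2018}. A standard way to explain its success is to compare the contrastive risk with the risk of the mean classifier \citep{arora2019,bao2022,wang2022}. These comparisons usually require the two views to share a label, which random cropping does not guarantee.

\citet[Theorem 4.2]{chen2025} removed this requirement. Let $\Delta$ be the difference of the two risks after normalization, and let $V^+$ and $V^-$ be the variances on true and false positive pairs (Section \ref{sec:prelim}). Their theorem reads
\begin{equation}\label{eq:old}
-\sqrt{V^+}-\sqrt{V^-}-\tfrac12V'-\mathcal{O}(M^{-1/2})\le\Delta\le\sqrt{V^+}+\sqrt{V^-}+\mathcal{O}(M^{-1/2}),
\end{equation}
where $V'\ge0$ is a third intra-class variance. They also argued that good performance needs small labeling error together with large graph connectivity. Neither quantity appears in \eqref{eq:old}, and their bound involving both concerns the spectral contrastive loss.

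There is an obstacle to bringing connectivity into \eqref{eq:old}. Earlier analyses of this gap control the variance by assuming that each class induces a connected subgraph \citep{wang2022,zhang2025}. Labeling error can destroy this property. A crop of a dog image that shows only a ship may be adjacent to dog views alone, and the ship class is then disconnected however small the error is. We therefore use the spectrum of the whole graph, which does not depend on the labels. The paper makes three contributions.

\begin{itemize}
\item \emph{Risk bounds with optimal dependence on labeling error.} Theorem \ref{thm:main} implies \eqref{eq:old}, replaces its square roots by linear terms, and makes both labeling error and connectivity explicit. Theorem \ref{thm:sharp} shows that the upper bound is optimal to first order, and that the coefficient of the labeling error is optimal on both sides.
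\item \emph{An extension to all higher eigenvalues through dimensionality reduction.} Theorem \ref{thm:svd} shows that $\lambda_{K+q+1}$ controls the intra-class variance left after a rank-$q$ truncated SVD, with the same constant.
\item \emph{Guarantees without variance terms.} Theorems \ref{thm:free} and \ref{thm:error} bound the downstream risk and error using only the InfoNCE risk, the labeling error and the connectivity. A false positive rate of $45/K$ can force classification error $1/2$, while a uniform rate of $1-\mathcal{O}(1/K)$ can be harmless.
\end{itemize}

\section{Related Works}
\textbf{Gap between Contrastive and Downstream Risks.}
\citet{arora2019} and \citet{bao2022} studied positive pairs that are independent given the label, and \citet{wang2022} weakened this to label consistency. \citet{zhang2025} allowed false positive pairs and controlled the variance through intra-class connectivity and approximate alignment. \citet{wang2026} bounded a sampled version of the downstream risk by the contrastive risk plus an internal discrepancy. Under labeling error their estimate gives the remainder $\sqrt V+2\gamma$. \citet{whiteley2026} proved that the normalized InfoNCE risk converges at rate $1/M$, so that rate alone is not new here.

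\textbf{Spectral Analysis of Graphs.}
\citet{haochen2021} bounded the linear probe error by labeling error and graph eigenvalues for minimizers of the spectral contrastive loss. Our risk bounds concern InfoNCE and hold for every encoder. The closest relatives of our Poincar\'e inequality are the structure theorems of spectral clustering \citep{peng2017,macgregor2022}. Appendix \ref{app:related} gives detailed comparisons.

\section{Preliminaries}\label{sec:prelim}
We use the setting of \citet{chen2025}. The sample space is finite, and each sample $x$ has a label $y_x\in[K]$, $K\ge2$. A positive pair $(x,x^+)$ consists of two independent draws from $p(\cdot|\bar x)$, where $\bar x\sim\mathcal P$ is an original sample. The negative samples $x_1^-,\dots,x_M^-$, $M\ge1$, are independent copies of $x$, independent of the pair. An encoder is any map $f$ into the unit sphere $\mathbb S^{k-1}$. We abbreviate $z=f(x)$, $z^+=f(x^+)$, $z_i^-=f(x_i^-)$, $y=y_x$ and $y^+=y_{x^+}$.

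\textbf{In the pre-training stage}, the encoder is evaluated by
\[
\LN(f)=\E\left[-\log\frac{e^{z^\top z^+}}{e^{z^\top z^+}+\sum_{i=1}^Me^{z^\top z_i^-}}\right].
\]

\textbf{In the downstream stage}, the mean classifier $g_{f,\mu}$ predicts $\arg\max_cz^\top\mu_c$, where $\mu_c=\E[z\mid y=c]$. Its risk and error are
\[
\LC(g_{f,\mu})=\E\left[-\log\frac{e^{z^\top\mu_y}}{\sum_{c=1}^Ke^{z^\top\mu_c}}\right],\qquad
\mathcal E(f,\mu)=\Pr[g_{f,\mu}(x)\ne y].
\]
We study the normalized gap
\[
\Delta=\LC(g_{f,\mu})-\LN(f)+\log\frac{M+1}{K},
\]
and write $\Delta_\infty$ for its limit as $M\to\infty$. The relevant variances are
\[
V=\E\|z-\mu_y\|^2,\qquad
V^+=\E\big[\|z-\mu_y\|^2\,\I[y=y^+]\big],\qquad
V^-=\E\big[\|z^+-\mu_y\|^2\,\I[y\ne y^+]\big].
\]
Here $V^\pm$ are restricted expectations, as in the proof of \eqref{eq:old}. Reading them as conditional expectations would only weaken \eqref{eq:old}.

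\begin{definition}[Augmentation Graph, \citealp{haochen2021}]
The vertices are the $n$ possible values of $x$, and the edge $(a,b)$ has weight $\Pr[x=a,x^+=b]$. The normalized Laplacian $L$ is the self-adjoint operator with quadratic form $\Q(g)=\frac12\E(g(x)-g(x^+))^2$ relative to the norm $\|g\|^2=\E g(x)^2$. Its eigenvalues satisfy $0=\lambda_1\le\dots\le\lambda_n\le1$, because $\E[g(x)g(x^+)]=\E(\E[g(x)|\bar x])^2\ge0$. We put $\lambda_i=1$ for $i>n$.
\end{definition}

\begin{assumption}[Balanced Classes with Labeling Error]\label{ass}
We have $\Pr[y=c]=1/K$ for all $c$. The labeling error $\alpha=\Pr[y\ne y_{\bar x}]$ and the false positive rate $\gamma=\Pr[y\ne y^+]$ are arbitrary.
\end{assumption}

This assumption is in force throughout. A union bound gives $\gamma\le2\alpha$. The proof of \eqref{eq:old} also uses balance, when it averages negative labels uniformly. \citet{chen2025} further assume that $\bar x$ and $x$ have the same law. Our bounds do not need this, and all our examples satisfy it.

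\section{Main Results}
All proofs are in Appendices \ref{app:lemmas} and \ref{app:proofs}. We write $\theta_M=M/(M+e^2)$ and $(t)_+=\max\{t,0\}$.

\subsection{Sharp Impact of Labeling Error}

\begin{theorem}[Sharp Bounds of Mean Classification Risk]\label{thm:main}
For every encoder $f$ and every $M\ge1$,
\begin{equation}\label{eq:main}
-V-2\gamma-\log\frac{M+e}{M+1}\ \le\ \Delta\ \le\ V-\theta_M\big(\lambda_{K+1}V-4\gamma\big)_+ .
\end{equation}
Moreover, with $W=V^++V^-$,
\begin{equation}\label{eq:compare}
-\min\{W,1\}-\frac2M\ \le\ \Delta\ \le\ \min\Big\{2W,\ \sqrt W+\frac{e^2}M\Big\}.
\end{equation}
\end{theorem}

Since $\min\{W,1\}\le\sqrt W\le\sqrt{V^+}+\sqrt{V^-}$, inequality \eqref{eq:compare} implies \eqref{eq:old}. It is quadratically smaller for small variances and does not involve $V'$. We now discuss the terms of \eqref{eq:main}, whose upper bound tends to $\min\{V,(1-\lambda_{K+1})V+4\gamma\}$ as $M\to\infty$.

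\textbf{(1) $V$:} The gap never exceeds the intra-class variance, whatever the labeling error and the number of negative samples.

\textbf{(2) $\lambda_{K+1}$:} Connectivity removes a fraction $\lambda_{K+1}$ of the variance. When the two views are independent draws from one class, $\lambda_{K+1}=1$ and $\gamma=0$. We then recover the bound $\Delta_\infty\le0$ of \citet{zhang2025}.

\textbf{(3) $\gamma$:} Labeling error cancels at most $4\gamma\le8\alpha$ of this gain, and moves the lower bound by at most $2\gamma\le4\alpha$. Neither cost depends on $K$, $k$ or the eigenvalue.

\begin{theorem}[Optimality]\label{thm:sharp}
(a) Fix $\bar V,\bar\lambda\in(0,1]$ and $\bar\gamma>0$, and let $B=\min\{\bar V,(1-\bar\lambda)\bar V+4\bar\gamma\}$. Over all $K$, $k$, distributions and encoders with $V\le\bar V$, $\gamma\le\bar\gamma$ and $\lambda_{K+1}\ge\bar\lambda$,
\[
B-\bar V^2/4\ \le\ \sup\Delta_\infty\ \le\ B .
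\]
The lower estimate is approached by examples with $\gamma=(1+\sqrt{1-\bar\lambda})\alpha$.

(b) For all $V\in[0,1]$ and $\alpha\in[0,1/2]$, there is an example with $K=2$, $\gamma=2\alpha(1-\alpha)$ and
\[
\Delta_\infty\le-2\gamma(1-V)-0.38\,V .
\]
\end{theorem}

Suppose that $\Delta_\infty\le aV+b\gamma$, with $a,b\ge0$, whenever $\lambda_{K+1}\ge\bar\lambda$. In (a), take $\bar\gamma\to0$ or $\bar\gamma=\bar\lambda\bar V/4$, and then let $\bar V\to0$. This gives $a\ge1-\bar\lambda$ and $a+b\bar\lambda/4\ge1$. Hence \emph{every} valid linear upper bound already follows from \eqref{eq:main}. Part (b) with $V=0$ shows that the coefficient $2$ is optimal. In terms of $\alpha$, the constants $8$ and $4$ are also the best absolute constants.

\subsection{Dimensionality Reduction of the Intra-class Variance}
If the graph has more than $K$ nearly isolated parts, then $\lambda_{K+1}$ is small. A higher eigenvalue can take its place after a few directions are removed from the variance.

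\begin{definition}[Truncated Variance]
Let $\Sigma_c=\mathrm{Cov}(z\mid y=c)$. List the eigenvalues of $\Sigma_1\oplus\dots\oplus\Sigma_K$ as $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. For an integer $q\ge0$, let $V_q=\frac1K\sum_{i>q}\sigma_i$.
\end{definition}

Thus $V_0=V$. If the residuals $z-\mu_y$ of different classes are placed in separate coordinate blocks, then $V_q$ is the mean squared error of their rank-$q$ truncated SVD.

\begin{theorem}[Risk Bound with Truncated SVD]\label{thm:svd}
For every encoder $f$, every $M\ge1$ and every $q\ge0$,
\[
\Delta\le V-\theta_M\big(\lambda_{K+q+1}V_q-4\gamma\big)_+ .
\]
\end{theorem}

Since $V_q\ge V-q\sigma_1/K$ and $\sigma_1\le1$, ignoring $q$ small eigenvalues costs at most $q\sigma_1/K$. This is small when there are many classes, or when the variance of each class is spread over many dimensions.

\subsection{Labeling Error without Variance Terms}
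The variance depends on both the encoder and the labels, so it is useful to eliminate it. Set
\[
\kappa=\frac K{K-1},\qquad \rho=\frac{e^\kappa-1}{e^\kappa+K-1},\qquad \mathcal L^*=\log\big(1+(K-1)e^{-\kappa}\big).
\]
When $k\ge K-1$, $\mathcal L^*$ is the least possible mean classification risk (Lemma \ref{lem:kl}). We have $\rho\approx0.17$ for $K=10$, and $\rho\sim(e-1)/K$ for large $K$. The quantity
\[
\varepsilon(f)=\LN(f)-\log\frac{M+1}K-\mathcal L^*
\]
can be computed without labels.

\begin{theorem}[Variance-free Bounds]\label{thm:free}
If $\theta_M\lambda_{K+1}>\rho$, then every encoder $f$ satisfies
\[
\frac{1-\rho}{2-\rho}\Big(\varepsilon(f)-2\gamma-\frac2M\Big)\le\LC(g_{f,\mu})-\mathcal L^*\le\frac{1-\rho}{\theta_M\lambda_{K+1}-\rho}\big(\varepsilon(f)+4\gamma\big)
\]
and $\mathcal E(f,\mu)\le5(K+2)(\varepsilon(f)+4\gamma)$.
\end{theorem}

Call the labeling error \emph{uniform} if $\Pr[y^+=c\mid x]=\gamma/(K-1)$ for all $x$ and all $c\ne y_x$.

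\begin{theorem}[Classification Error of InfoNCE Minimizers]\label{thm:error}
Let $k\ge K-1$, and let $f^*$ minimize $\LN$ over all encoders.

(a) If $\theta_M\lambda_{K+1}>\rho$, then $\mathcal E(f^*,\mu)\le10(K+2)(3\gamma+1/M)$.

(b) Let $K\ge90$, $M\ge44$, and let $1\le m\le K/2$ be an integer. There is a distribution with $\lambda_{K+1}=1$ and $\gamma=90m/K^2$ on which every classifier built on $f^*$ has error at least $K\gamma/90$.

(c) If the labeling error is uniform and $\kappa\gamma\le\lambda_{K+1}-\rho$, then $\mathcal E(f^*,\mu)\le50(K+2)/M$.
\end{theorem}

For $90/K^2\le\gamma\le45/K$ and $M\ge\max\{44,1/\gamma\}$, parts (a) and (b) identify the worst-case error as $\Theta(K\gamma)$. In particular, the bound $4\alpha/\lambda_{k+1}+8\alpha$ that \citet[Theorem 4.9]{chen2025} give for the spectral loss does not extend to InfoNCE. The example in (b) concentrates the labeling error on pairs of classes, which the minimizer then merges. Uniform error is much milder: for $K=10$ and $\lambda_{K+1}=1$, part (c) tolerates $\gamma=0.74$.

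\section{Conclusions}
We determined the first-order cost of labeling error in the gap between the downstream and InfoNCE risks. It is $4\gamma$ in the upper bound and $2\gamma$ in the lower bound. Connectivity of the whole augmentation graph controls the intra-class variance even when labeling error disconnects the classes. For classification accuracy, the distribution of the error over pairs of classes matters as well as its total size.

\appendix

\section{Notations}
The proofs use the following additional notation.
\begin{center}
\renewcommand\arraystretch{1.3}
\begin{tabular}{c|l}
\hline
Notation & Description\\
\hline
$A$ & the alignment loss $\frac12\E\|z-z^+\|^2=1-\E[z^\top z^+]$\\
$A^+$ & its part on true positive pairs, $\frac12\E[\|z-z^+\|^2\I[y=y^+]]$\\
$\bar\mu$ & the global mean $\E z$\\
$t_c,\ v_c$ & $t_c=\|\mu_c\|$ and $v_c=\mathrm{tr}\,\Sigma_c=1-t_c^2$, so that $V=\frac1K\sum_cv_c$\\
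$\gamma_c$ & $\Pr[y^+\ne c\mid y=c]$, so that $\gamma=\frac1K\sum_c\gamma_c$\\
$Z,\ Z_\mu$ & $Z=\E[e^{z^\top z_1^-}\mid z]$ and $Z_\mu=\frac1K\sum_ce^{z^\top\mu_c}$\\
$J$ & the Jensen gap $\E\log(Z/Z_\mu)$\\
\hline
\end{tabular}
\end{center}
Note that $\E[z^\top\mu_y]=\E\|\mu_y\|^2=1-V$.

\section{Lemmas}\label{app:lemmas}

\begin{lemma}[Poincar\'e Inequality under Labeling Error]\label{lem:poincare}
For every encoder and every $q\ge0$,
\[
\lambda_{K+q+1}V_q\le A^++4\gamma .
\]
\end{lemma}

\begin{proof}
It suffices to prove $\lambda V_q\le A^++4\gamma$ for each $0<\lambda<\lambda_{K+q+1}$. Split the classes into
\[
\mathcal C_1=\{c:4\gamma_c<\lambda v_c\},\qquad \mathcal C_2=[K]\setminus\mathcal C_1,\qquad b=|\mathcal C_2| .
\]
Put $u_c=\gamma_c/\lambda$ on $\mathcal C_1$ and $u_c=0$ on $\mathcal C_2$. Then $0\le u_c\le v_c/4\le1/4$.

\emph{Step 1: eliminating the indicators of $\mathcal C_1$.} Let $\omega(c,c)=1$, let $\omega(c,c')=1/(1-u_c-u_{c'})$ for $c\ne c'$, and define
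\[
\Q'(g)=\tfrac12\E\big[\omega(y,y^+)(g(x)-g(x^+))^2\big].
\]
Let $\mathcal U$ be the space of functions $a(x)=a_{y_x}$ with $a_c=0$ on $\mathcal C_2$. It has dimension $K-b$. If the label pair $c\ne c'$ has positive probability, then $\gamma_c,\gamma_{c'}>0$. For every real $\delta$, the Cauchy--Schwarz inequality then gives
\[
(a_c-a_{c'}+\delta)^2\le\frac{a_c^2}{u_c}+\frac{a_{c'}^2}{u_{c'}}+\omega(c,c')\delta^2,
\]
where fractions belonging to classes in $\mathcal C_2$ are omitted. On pairs with equal labels, $a$ cancels. Taking expectations, for all $a\in\mathcal U$ and all $g$,
\begin{equation}\label{eq:split}
\Q(a+g)\le\Q'(g)+\frac1K\sum_{c:\,u_c>0}\frac{\gamma_ca_c^2}{u_c}\le\Q'(g)+\lambda\|a\|^2 .
\end{equation}

Diagonalize the restriction of $\Q'$ to $\mathcal U^\perp$. Let $\mathcal H\subseteq\mathcal U^\perp$ be the span of its eigenvectors with eigenvalue at most $\lambda$. By \eqref{eq:split}, $\Q\le\lambda\|\cdot\|^2$ on $\mathcal U\oplus\mathcal H$. Since $\lambda<\lambda_{K+q+1}$, the Courant--Fischer theorem gives $\dim(\mathcal U\oplus\mathcal H)\le K+q$. Thus $\dim\mathcal H\le b+q$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$. As $\Q'\ge0$,
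\begin{equation}\label{eq:gap}
\Q'(g)\ge\lambda\big(\|g\|^2-\|\Pi g\|^2\big)\qquad\text{for all }g\in\mathcal U^\perp .
\end{equation}

\emph{Step 2: test functions.} Define $\xi(x)\in(\mathbb R^{k+1})^K$ as follows. If $y_x=c$, all blocks vanish except block $c$, which equals
\[
(0,\ z-\mu_c)\quad\text{if }c\in\mathcal C_1,\qquad\qquad \frac{(1,\ z)}{\sqrt{1+t_c}}\quad\text{if }c\in\mathcal C_2 .
\]
Each coordinate $\xi_i$ has mean zero on every class of $\mathcal C_1$, so $\xi_i\in\mathcal U^\perp$. Put $d_c=4$ on $\mathcal C_1$ and $d_c=2/(1+t_c)$ on $\mathcal C_2$. On a class $c\in\mathcal C_2$ we have $\|\xi(x)\|^2=d_c$. On a class $c\in\mathcal C_1$,
\[
\|\xi(x)\|^2\le(1+t_c)^2\le2+2t_c^2=4-2v_c\le4-8u_c .
\]
Hence $\|\xi(x)\|^2\le d_y-8u_y$ in both cases.

If $y=y^+$, then $\|\xi(x)-\xi(x^+)\|\le\|z-z^+\|$. If $y\ne y^+$, the two vectors are orthogonal. Since $d_y+d_{y^+}\le8$, in this case
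\[
\omega(y,y^+)\|\xi(x)-\xi(x^+)\|^2\le\frac{d_y+d_{y^+}-8(u_y+u_{y^+})}{1-u_y-u_{y^+}}\le d_y+d_{y^+}.
\]
Therefore
\begin{equation}\label{eq:energy}
\sum_i\Q'(\xi_i)\le A^++\frac1K\sum_cd_c\gamma_c .
\end{equation}

\emph{Step 3: the projected part.} The matrix $\Omega=K\,\E[\xi\xi^\top]$ is block diagonal. Its block is $0\oplus\Sigma_c$ for $c\in\mathcal C_1$, and
\[
\frac{(1,\mu_c)(1,\mu_c)^\top+(0\oplus\Sigma_c)}{1+t_c}\qquad\text{for }c\in\mathcal C_2 .
\]
We have $\Omega\preceq I$. For blocks of the first kind this follows from $\mathrm{tr}\,\Sigma_c\le1$. For the second kind it follows from
\[
\E[(s+w^\top z)^2\mid y=c]\le s^2+\|w\|^2+2|s|\|w\|t_c\le(1+t_c)(s^2+\|w\|^2).
\]
Also, $\Omega$ is dominated by $\bigoplus_c(0\oplus\Sigma_c)$ plus a positive semidefinite matrix of rank $b$. By Weyl's inequality, its $(b+i)$-th largest eigenvalue is at most $\sigma_i$. The operator $\sum_i\xi_i\otimes\xi_i$ has the same nonzero eigenvalues as its Gram matrix $\Omega/K$. Since $\Pi$ has rank at most $b+q$, Ky Fan's maximum principle yields
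\begin{equation}\label{eq:proj}
\sum_i\|\Pi\xi_i\|^2\le\frac1K\Big(b+\sum_{i\le q}\sigma_i\Big)=\frac bK+V-V_q .
\end{equation}

\emph{Step 4: summation.} Sum \eqref{eq:gap} over the $\xi_i$, and use \eqref{eq:energy} and \eqref{eq:proj}:
\begin{equation}\label{eq:sum}
A^++\frac1K\sum_cd_c\gamma_c\ge\frac\lambda K\Big(\sum_{c\in\mathcal C_1}v_c+\sum_{c\in\mathcal C_2}(d_c-1)\Big)-\lambda(V-V_q).
\end{equation}
For $c\in\mathcal C_2$ we have $d_c-1=d_c(1-t_c)/2\ge d_cv_c/4$ and $\gamma_c\ge\lambda v_c/4$. Hence
\[
\lambda(d_c-1)+(4-d_c)\gamma_c\ge\lambda v_c .
\]
Adding $\frac1K\sum_{c\in\mathcal C_2}(4-d_c)\gamma_c$ to both sides of \eqref{eq:sum} gives $A^++4\gamma\ge\lambda V-\lambda(V-V_q)=\lambda V_q$.
\end{proof}

\begin{lemma}[Alignment and Variance]\label{lem:align}
We have $A\le\min\{1,\,W,\,V+2\gamma\}$, $V\le2W$ and $V-A\le\sqrt W$.
\end{lemma}

\begin{proof}
By exchangeability of the pair, $W=\E\|z^+-\mu_y\|^2$. Thus $V-A=\E[z^\top(z^+-\mu_y)]\le\sqrt W$.

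Let $h=\E[z|\bar x]$ and $h'=\E[\mu_y|\bar x]$. Conditional independence given $\bar x$ shows that $A=\E\|z-h\|^2\le1$ and
\[
W=A+\E\|\mu_y-h'\|^2+\E\|h-h'\|^2 .
\]
So $A\le W$, and $V=\E\|(z-h)-(\mu_y-h')\|^2+\E\|h-h'\|^2\le2W$.

Finally, let $r=z-\mu_y$ and $r^+=z^+-\mu_{y^+}$. When $y=y^+$ we have $z-z^+=r-r^+$. Hence $A^+\le\frac12\E\|r-r^+\|^2=V-\E\|\E[r|\bar x]\|^2\le V$. Also $A-A^+\le2\gamma$, since $\|z-z^+\|\le2$.
\end{proof}

\begin{lemma}[Jensen Gap]\label{lem:jensen}
We have $\E[1/Z]\le\E[1/Z_\mu]\le1$ and $0\le J\le V$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $Z\ge Z_\mu\ge e^{z^\top\bar\mu}$, so $J\ge0$. Let $\tau=\|\bar\mu\|$. The variable $z^\top\bar\mu$ lies in $[-\tau,\tau]$ and has mean $\tau^2$. Bounding the exponential by its chord gives $\E e^{-z^\top\bar\mu}\le\cosh\tau-\tau\sinh\tau\le1$. This proves the first claim.

Fix a unit vector $z$. For $\|w\|\le1$, write $s=z^\top w$ and
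\[
G(w)=e^s+(1-\|w\|^2)(4+s)/5 .
\]
We claim that $G$ is concave. Decompose $w=sz+w_\perp$ and $v=az+v_\perp$ orthogonally. Then
\begin{align*}
-v^\top\nabla^2G(w)\,v&=a^2\Big(\frac{8+6s}5-e^s\Big)+\frac45a\,w_\perp^\top v_\perp+\frac25(4+s)\|v_\perp\|^2\\
&\ge a^2\Big(\frac{8+6s}5-e^s-\frac2{15}(1-s^2)\Big).
\end{align*}
Here we used $4+s\ge3$, minimized over $v_\perp$, and used $\|w_\perp\|^2\le1-s^2$. The last bracket is concave on $[-1,1]$, since $e^{-1}>4/15$. Its endpoint values $2/5-1/e$ and $14/5-e$ are positive. The claim follows.

On the sphere, $G(w)=e^{z^\top w}$. So the mean of $e^{z^\top z_1^-}$ over negative samples of class $c$ is at most $G(\mu_c)\le e^{z^\top\mu_c}+v_c$. Averaging over $c$ gives $Z\le Z_\mu+V$. Therefore $J\le\E[(Z-Z_\mu)/Z_\mu]\le V$.
\end{proof}

The next lemma starts from the alignment--uniformity decomposition of \citet{wangisola2020}. Its exchangeability step is the device used for multi-sample bounds by \citet{poole2019}.

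\begin{lemma}[Decomposition of the Gap]\label{lem:gap}
We have $\Delta_\infty=V-A-J$, and for every $M\ge1$,
\[
-A-\log\frac{M+e}{M+1}\le\Delta\le V-\theta_MA .
\]
\end{lemma}

\begin{proof}
Let $s_0=z^\top z^+$, $S=\sum_{i=1}^Me^{z^\top z_i^-}$ and $R=\E\log\frac{e^{s_0}+S}{(M+1)Z}$. By definition,
\begin{align*}
\LC(g_{f,\mu})&=\log K-(1-V)+\E\log Z_\mu,\\
\LN(f)&=\log(M+1)-(1-A)+\E\log Z+R .
\end{align*}
Thus $\Delta=V-A-J-R$. By Lemma \ref{lem:jensen}, it remains to show that
\[
-(1-\theta_M)A\le R\le\log\frac{M+e}{M+1}.
\]
The upper estimate follows from Jensen's inequality, because $\E[S/Z]=M$ and $\E[e^{s_0}/Z]\le e$.

For the lower estimate, let $w=e^{z^\top z_{M+1}^-}\le e$ come from one more independent negative sample. Exchangeability gives
\[
\E\frac Z{e+S}=\E\frac w{e+S}\le\E\frac w{w+S}=\frac1{M+1}.
\]
So $\E\log\frac{e+S}{(M+1)Z}\ge0$ by Jensen's inequality. The function $s\mapsto\log(e^s+S)$ lies above its tangent at $1$, and $S\ge M/e$. Hence
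\[
\log(e^{s_0}+S)\ge\log(e+S)-\frac{e^2}{e^2+M}(1-s_0).
\]
Taking expectations and using $\E[1-s_0]=A$ completes the proof.
\end{proof}

Let $\pi^y$ be the distribution on $[K]$ with $\pi^y_c=\rho\,\I[c=y]+(1-\rho)/K$. Let $\hat\pi$ be the softmax of $(z^\top\mu_c)_c$, and put $D=\E\,\mathrm{KL}(\pi^y\|\hat\pi)$. The optimality of the regular simplex for such losses is well known; see, for example, \citet{awasthi2022} and \citet{wang2026}. We need a quantitative form.

\begin{lemma}[Excess Risk]\label{lem:kl}
We have $\LC(g_{f,\mu})-\mathcal L^*=D+(1-\rho)(V+\|\bar\mu\|^2)$ and $\mathcal E(f,\mu)\le5(K+2)D$.
\end{lemma}

\begin{proof}
The entries of $\pi^y$ are $e^\kappa/(e^\kappa+K-1)$ at $y$ and $1/(e^\kappa+K-1)$ elsewhere. So its entropy is $H=\mathcal L^*+1-\rho$. Moreover,
\[
\log\sum_ce^{z^\top\mu_c}=\mathrm{KL}(\pi^y\|\hat\pi)+H+\rho\,z^\top\mu_y+(1-\rho)z^\top\bar\mu .
\]
Subtracting $z^\top\mu_y$ and taking expectations gives the identity.

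If $x$ is misclassified, then $\hat\pi_c\ge\hat\pi_y$ for some $c\ne y$. Let $a=e^{\kappa/2}-1>0.648$. Bound the divergence below by the squared Hellinger distance, and keep only the coordinates $y$ and $c$:
\[
\mathrm{KL}(\pi^y\|\hat\pi)\ge\sum_i\Big(\sqrt{\pi_i^y}-\sqrt{\hat\pi_i}\Big)^2\ge\frac12\Big(\sqrt{\pi^y_y}-\sqrt{\pi^y_c}\Big)^2=\frac1{2+4/a+2K/a^2}\ge\frac1{5(K+2)} .
\]
Markov's inequality finishes the proof.
\end{proof}

\section{Proofs of main results}\label{app:proofs}
We repeatedly use $\log\frac{M+e}{M+1}\le2/M$ and $(1-\theta_M)A\le e^2/M$.

\begin{proof}[\textbf{Proof of Theorems \ref{thm:main} and \ref{thm:svd}}]
Lemmas \ref{lem:poincare} and \ref{lem:align} give
\[
\big(\lambda_{K+q+1}V_q-4\gamma\big)_+\le A\le\min\{1,\,W,\,V+2\gamma\}.
\]
Substituting into Lemma \ref{lem:gap} proves Theorem \ref{thm:svd}, both sides of \eqref{eq:main}, and the lower bound in \eqref{eq:compare}. Lemmas \ref{lem:align} and \ref{lem:gap} also give $\Delta\le V\le2W$ and $\Delta\le V-A+e^2/M\le\sqrt W+e^2/M$.
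\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sharp}}]
\textbf{Part (a).} The upper estimate follows from \eqref{eq:main}. For the lower estimate, fix $0<\eta<\min\{\bar V/4,\bar\gamma/\bar\lambda\}$ and put $\delta=\bar V/4-\eta$.

Take $N$ groups, each with $N$ ordinary classes and one hub class, so that $K=N(N+1)$. Every class has mass $1/K$ under $\mathcal P$. A hub class is a single point. An ordinary class has three points, called core, satellite and stray, with conditional masses $1-\bar V/4$, $\delta$ and $\eta$. Partition the points into blocks. The core and satellite of each ordinary class form a block, and the hub and all strays of each group form a block. There are exactly $K$ blocks.

The augmentation keeps $\bar x$ with probability $s=\sqrt{1-\bar\lambda}$, and otherwise resamples it from $\mathcal P$ within its block. This preserves $\mathcal P$. If $\Pi$ denotes conditional expectation on blocks, then
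\[
L=I-(sI+(1-s)\Pi)^2=\bar\lambda(I-\Pi),
\]
so $\lambda_{K+1}=\bar\lambda$. The pairs $(\bar x,x)$ and $(x,x^+)$ are related by a resampling with probabilities $1-s$ and $1-s^2$, respectively. Hence $\gamma=(1+s)\alpha$.

Let $\mathbf e_1,\dots,\mathbf e_N$ be orthonormal. In group $i$, set $f=\mathbf e_i$ on the cores and $f=-\mathbf e_i$ on all other points. The alignment $A$ is $\bar\lambda$ times the average variance of $f$ within blocks, and only hub blocks produce false positive pairs. Therefore
\[
V=\frac N{N+1}\Big(\bar V-\frac{\bar V^2}4\Big),\qquad
A=\frac N{N+1}\cdot\frac{4\bar\lambda\delta(1-\bar V/4)}{1-\eta}\le4\bar\lambda\delta,\qquad
\gamma\le\bar\lambda\Big(\eta+\frac1{N+1}\Big).
\]
For large $N$, all three constraints hold. Different groups have orthogonal features, so $Z\le1+(e-1)/N$ and $Z_\mu\ge1-1/N$. Thus $J\to0$, and Lemma \ref{lem:gap} gives
\[
\liminf_{N\to\infty}\Delta_\infty\ge\bar V-\frac{\bar V^2}4-4\bar\lambda\delta=(1-\bar\lambda)\bar V+4\bar\lambda\eta-\frac{\bar V^2}4 .
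\]
As $\eta$ increases to $\min\{\bar V/4,\bar\gamma/\bar\lambda\}$, the right side tends to $B-\bar V^2/4$.

\textbf{Part (b).} Let $x=(y,\sigma)\in\{\pm1\}^2$ have independent coordinates, with $y$ uniform and $\E\sigma=t=\sqrt{1-V}$. The augmentation flips the label $y$ with probability $\alpha$ and independently resamples $\sigma$. So $\gamma=2\alpha(1-\alpha)$. The encoder $f(x)=y\sigma\mathbf e_1$ has variance $V$, alignment $A=1-t^2(1-2\gamma)$, and $Z=\cosh1$, $Z_\mu=\cosh t$. Hence
\[
\Delta_\infty=-2\gamma t^2-\int_t^1\tanh u\,du\le-2\gamma(1-V)-\frac{\tanh1}2V,
\]
because $\tanh u\ge u\tanh1$ on $[0,1]$. Finally, $\tanh1>0.76$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:free}}]
Let $T=\LC(g_{f,\mu})-\mathcal L^*=\varepsilon(f)+\Delta$. By \eqref{eq:main},
\[
\varepsilon(f)-V-2\gamma-2/M\le T\le\varepsilon(f)+(1-\theta_M\lambda_{K+1})V+4\gamma .
\]
Lemma \ref{lem:kl} gives $V\le T/(1-\rho)$. Substituting on both sides and rearranging proves the risk bounds. The same lemma gives
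\[
D\le T-(1-\rho)V\le\varepsilon(f)+4\gamma-(\theta_M\lambda_{K+1}-\rho)V\le\varepsilon(f)+4\gamma,
\]
and hence the error bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:error}}]
\textbf{Part (a).} Let $f_0$ map the classes to the vertices of a regular simplex, with pairwise inner products $-1/(K-1)$. It has mean classification risk $\mathcal L^*$ and alignment $\kappa\gamma$. By Lemma \ref{lem:gap},
\begin{equation}\label{eq:simplex}
\varepsilon(f^*)\le\varepsilon(f_0)\le\kappa\gamma+2/M .
\end{equation}
Since $\kappa\le2$, the claim follows from Theorem \ref{thm:free}.

\textbf{Part (b).} Let $\mathcal P$ be uniform on $[K]$, with $y_x=x$. The positive-pair matrix has rank at most $K$, so $\lambda_{K+1}=1$. Choose $m$ disjoint pairs of points and put $g=45/K\le1/2$. The augmentation moves a paired point to its partner with probability $\beta\le1/2$, where $2\beta(1-\beta)=g$. It fixes all other points. Then $\gamma=2mg/K=90m/K^2$.

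We show that $f^*(a)=f^*(b)$ for each chosen pair $\{a,b\}$. This forces an error of at least $m/K=K\gamma/90$. Following an idea of \citet{awasthi2022} and \citet{parulekar2023}, we compare $f^*$ with encoders that are constant on the pair.

Suppose that $\delta=f^*(b)-f^*(a)\ne0$. For $u,v\in[0,1]$, set $z_a=f^*(a)+u\delta$, $z_b=f^*(a)+v\delta$, and $z_x=f^*(x)$ elsewhere. Write $x_0=x^+$ and $x_i=x_i^-$ for $i\ge1$. Let $s_i=z_x^\top z_{x_i}$ if $x_i\ne x$, and $s_i=1$ if $x_i=x$. Define
\[
F(u,v)=\E\Big[\log\sum_{i=0}^Me^{s_i}-s_0\Big].
\]
At each corner of the square, $F$ is the InfoNCE risk of an encoder. By symmetry, $F(0,1)=F(1,0)=\LN(f^*)$. Let $p$ be the softmax of $(s_0,\dots,s_M)$, and let $p(c)=\sum_{i:x_i=c}p_i$. Then $\partial_u\partial_vF=\E\Psi$, where
\[
\Psi=\sum_ip_i\,\partial_u\partial_vs_i-\partial_u\partial_vs_0+\mathrm{Cov}_p(\partial_us,\partial_vs).
\]

If $x\notin\{a,b\}$, then $\Psi=-(z_x^\top\delta)^2p(a)p(b)\le0$. If $x=a$, then
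\[
\partial_u\partial_vs_i=\|\delta\|^2\I[x_i=b],\qquad \partial_vs_i=z_a^\top\delta\,\I[x_i=b],\qquad |\partial_us_i|\le\|\delta\| .
\]
The covariance is thus at most $2\|\delta\|^2p(b)$, so $\Psi\le\|\delta\|^2(3p(b)-\I[x_0=b])$. Since $p_i\le e^2/(M+1)$ and $\Pr[x_0=b\mid x=a]=g$,
\[
3\,\E[p(b)\mid x=a]\le3e^2\Big(\frac g{M+1}+\frac1K\Big)\le\frac{6e^2}{45}\,g<g .
\]
Hence $\E[\Psi\mid x=a]<0$, and the case $x=b$ is symmetric. So $\partial_u\partial_vF<0$ on the square. Integration gives $F(0,0)+F(1,1)<2\LN(f^*)$, which contradicts minimality.

\textbf{Part (c).} Put $\nu=\kappa\gamma$ and $\lambda=\lambda_{K+1}$, so that $\nu+\rho\le\lambda\le1$. By uniformity, $Lh=\nu(h-\E h)$ for every function $h$ of the label. These functions form a $K$-dimensional invariant subspace whose eigenvalues are below $\lambda$. Therefore $L\succeq\lambda I$ on its orthogonal complement. Decomposing $z=\mu_y+(z-\mu_y)$ for the encoder $f^*$ gives
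\[
A\ge\nu(1-V-\|\bar\mu\|^2)+\lambda V .
\]
By Lemmas \ref{lem:gap} and \ref{lem:kl},
\begin{align*}
D&\le\varepsilon(f^*)+V-A+\frac{e^2}M-(1-\rho)(V+\|\bar\mu\|^2)\\
&\le\varepsilon(f^*)-\nu+\frac{e^2}M-(\lambda-\nu-\rho)V-(1-\nu-\rho)\|\bar\mu\|^2 .
\end{align*}
Now \eqref{eq:simplex} gives $D\le(2+e^2)/M\le10/M$, and Lemma \ref{lem:kl} completes the proof.
\end{proof}

\section{Discussions with related works}\label{app:related}
\citet{wang2022} and \citet{zhang2025} propagate alignment along paths inside each class. In the example of Theorem \ref{thm:sharp}(a), no stray point is adjacent to the rest of its class. Their connectivity assumption thus fails there, even when $\lambda_{K+1}=1$ and $\gamma$ is arbitrarily small. Lemma \ref{lem:poincare} still applies.

The internal discrepancy of \citet{wang2026} is $\E\|\E[z^+|x]-\mu_y\|$. The leading term of Lemma \ref{lem:gap} is $V-A=\E[z^\top(\E[z^+|x]-\mu_y)]$, which never exceeds it. In terms of variance and labeling error, our upper bound is at most $V$, compared with $\sqrt V+2\gamma$. Their result does cover more general losses and class priors.

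The argument of \citet[Theorem 1]{macgregor2022} bounds the total squared distance from the first $K$ eigenvectors to the span of the class indicators by $K\gamma/\lambda_{K+1}$. For an arbitrary encoder, this yields $\sqrt{\lambda_{K+1}V}\le\sqrt A+\sqrt{K\gamma}$. Lemma \ref{lem:poincare} shares their idea of counting dimensions. By localizing the encoder to each class and using its boundedness, it removes both the factor $K$ and the cross term.

\section{Limitations}
\begin{itemize}
\item The coefficient of $V$ in the lower bound of \eqref{eq:main} is optimal only up to a constant: we place it between $0.38$ and $1$. \citet{zhang2025} state the value $1/2$ under conditional independence. Any estimate $J\le cV$ can replace the one in Lemma \ref{lem:jensen} and gives the coefficient $c$.
\item Theorem \ref{thm:sharp}(a) concerns bounds that are uniform in $K$ and $k$, as $M\to\infty$. Smaller constants may hold for a fixed small $K$. The numerical constants in Theorems \ref{thm:free} and \ref{thm:error} are not optimized.
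\item Like \eqref{eq:old}, our results concern population risks, balanced classes and unit temperature.
\end{itemize}

\end{document}
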